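\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Optimal Dependence on the Dimension in Testing Diagonal Symmetry and Estimating a Log-Concave Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of diagonal symmetry based on the energy distance are consistent, but consistency does not say how many observations are needed. We study this question for log-concave distributions on $\R^d$. The main result is that such a distribution can be estimated to total variation error $\varepsilon$ from $C^d\varepsilon^{-d/2-C}$ observations, where $C$ is an absolute constant. Consequently the minimax $L^1$ risk is $n^{-2/d}$, up to absolute constants, for all $d\ge4$ and $n\le e^{d^2}$. The same number of observations suffices for a split-sample empirical likelihood test to detect every log-concave distribution at distance $\varepsilon$ from its reflection, while its level is valid for all symmetric distributions. For $d\ge4$ and small $\varepsilon$, every test needs $(c/\varepsilon)^{(d-1)/4}$ observations, so the sample complexity of the testing problem is $(1/\varepsilon)^{\Theta(d)}$. In contrast, a well-conditioned log-concave distribution can be at a fixed distance from its reflection and have energy distance at most $d^{-d/2+o(d)}$ from it.

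\vskip.2cm
\noindent{\bf Keywords:} Diagonal symmetry, Empirical likelihood, Energy distance, Log-concave density, Metric entropy, Optimal transport
\end{abstract}

\section{Introduction}
\noindent
Symmetry is assumed by many nonparametric procedures, and a number of multivariate tests are available for it (see e.g.\ \cite{EG16,Henze2003,Neuhaus1998,Szekely2001}). Let $X$ be a random vector with distribution $F$ on $\R^d$. The hypothesis of diagonal symmetry is
\begin{align}\label{H0}
H_0: X\stackrel{D}{=}-X .
\end{align}
Let $X'$ be an independent copy of $X$ and let $\|\cdot\|$ be the Euclidean norm. Sz\'ekely and M\'ori (\cite{Szekely2001}) proved that, when $\E\|X\|<\infty$, the quantity
\[
\Delta(F)=\E\|X+X'\|-\E\|X-X'\|
\]
is nonnegative and vanishes exactly under $H_0$. It is half the energy distance between $X$ and $-X$. Sang and Dang (\cite{SD}) estimate the two expectations from separate parts of the sample and compare them by jackknife empirical likelihood. Their test is consistent against fixed alternatives, and they examine the effect of the dimension by simulation for $d\le6$.

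This leaves open how large a sample is needed in dimension $d$, and whether $\Delta(F)$ is the right quantity to estimate. We measure the departure from $H_0$ in a way that does not favor a particular statistic.

\begin{definition}[Asymmetry]
The asymmetry of a distribution $F$ with density $f$ is the total variation distance between $X$ and $-X$,
\[
A(F)=A(f)=\frac12\int|f(x)-f(-x)|\,dx .
\]
\end{definition}

Some restriction on the alternatives is necessary, since a density may oscillate on arbitrarily fine scales. We assume that it is log-concave. This class is affine invariant, involves no smoothness parameter, and contains the normal, Laplace and logistic laws and the uniform law on every convex body.

The obstacle is that the complexity of this class has been understood only for fixed $d$. The classical entropy bound for convex sets (\cite{Bronshtein}) and the minimax theory for log-concave densities (\cite{KS16,KDR}) give the right power of $\varepsilon$, with constants that depend on $d$. Diakonikolas, Kane and Stewart (\cite{DKS}) estimate a log-concave density from $d^{O(d)}\varepsilon^{-(d+5)/2}$ observations, up to logarithmic factors. In the other direction, Goyal and Rademacher (\cite{GR09}) showed that $2^{\Omega(\sqrt d)}$ observations are needed to learn a convex body to fixed accuracy. Kur, Dagan and Rakhlin (\cite{KDR}) improved this to $2^{\Omega(d)}$ through a minimax lower bound with a dimension-free constant. To our knowledge it has remained open whether $2^{O(d)}$ observations suffice, even for convex bodies. The factor $d^{O(d)}$ appears because a body must be located to within a dilation by $1+\varepsilon/d$ to control its volume, and an approximation of this quality at every boundary point costs $(d/\varepsilon)^{d/2}$ pieces, up to a factor exponential in $d$.

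We close this gap. We show that the metric entropy of nearly isotropic log-concave densities is at most $C^d\varepsilon^{-d/2-C}$. The proof does not approximate the boundary of a convex body. It describes the body by potentials of optimal transport maps, which have enough regularity to be specified by few parameters. The bound yields the minimax rate of estimation with absolute constants when $d\ge 4$ and $n\le e^{d^2}$. It also yields a test of (\ref{H0}) whose sample size is optimal for log-concave alternatives, up to a constant factor in the exponent. We then show that $\Delta(F)$ can be superexponentially small for such alternatives.

Section 2 states the entropy bound and develops the estimator and the test. Section 3 compares them with the energy statistic. Section 4 is a short summary, and the proofs are collected in the Appendix.

\section{Methodology}

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $d$. Let $X_1,\dots,X_n$ be a random sample from $F$. We use the condition
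\begin{itemize}
\item \textbf{C1.} $F$ has a log-concave density $f$ on $\R^d$.
\end{itemize}
Let $\mathcal F_d$ be the class of log-concave densities whose mean has norm at most $1$ and whose covariance matrix has all its eigenvalues in $[1/4,4]$. The other results of this section rest on the following theorem.

\begin{theorem}\label{entropy}
For all $d\ge1$ and $0<\varepsilon\le1/2$, the class $\mathcal F_d$ can be covered by at most
\[
\exp\big\{C^d\varepsilon^{-d/2-C}\big\}
\]
balls of radius $\varepsilon$ in $L^1(\R^d)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

To estimate $f$, we standardize the data by the sample mean and covariance of one half of the observations. We then use the other half to select an element of a covering of $\mathcal F_d$ by the minimum distance method of Yatracos (\cite{Yatracos,DL}). Define the minimax risk
\[
R_{n,d}=\inf_{\hat f}\ \sup_{F\text{ satisfying }\mathbf{C1}}\E\|\hat f-f\|_1 .
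\]

\begin{theorem}\label{estimation}
Let $d\ge1$ and $\varepsilon,\beta\in(0,1/2]$. If $n\ge C^d\varepsilon^{-d/2-C}/\beta$, there is a density estimator $\hat f$ such that $\P(\|\hat f-f\|_1>\varepsilon)\le\beta$ for every $F$ satisfying \textbf{C1}. Moreover, for $d\ge4$ and $n\ge1$,
\[
c\,n^{-2/(d-1)}\le R_{n,d}\le C\,n^{-2/(d+C)} .
\]
In particular, $c\,n^{-2/d}\le R_{n,d}\le C\,n^{-2/d}$ whenever $d\ge4$ and $n\le e^{d^2}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The new part of Theorem \ref{estimation} is the upper bound. A dimension-free lower bound is due to \cite{KDR}. We prove the version above because its construction is also needed for testing.

We turn to the test. As in \cite{SD}, split the sample into $\mathcal X=\{X_1,\dots,X_{n_1}\}$ and $\mathcal Y=\{Y_1,\dots,Y_{n_2}\}$, here with $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. We use $\mathcal X$ to choose the function to be tested, a device familiar from \cite{KR}. Compute $\hat f$ from $\mathcal X$ with accuracy $\varepsilon/4$, and put
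\[
\hat h(x)=\operatorname{sign}\{\hat f(x)-\hat f(-x)\}.
\]
This function is odd, so $\hat h(Y_j)$ has conditional mean zero under $H_0$. Let $N_+$ and $N_-$ count the indices $j$ with $\hat h(Y_j)=1$ and $\hat h(Y_j)=-1$, and let $N=N_++N_-$. Maximizing $\prod_j p_j$ over probability vectors with $\sum_jp_j\hat h(Y_j)=0$ gives the empirical log-likelihood ratio (\cite{Owen1988})
\[
l=2N_+\log\frac{2N_+}{N}+2N_-\log\frac{2N_-}{N}.
\]
If a count is zero, we define $l$ by this formula with the corresponding term omitted. For $\alpha\in(0,1)$, we reject $H_0$ when $N_+>N_-$ and $l\ge2\log(1/\alpha)$.

\begin{theorem}\label{test}
Let $d\ge1$ and $\varepsilon,\beta\in(0,1/2]$. Under $H_0$ the test rejects with probability at most $\alpha$, for every $n$ and without any further condition on $F$. If \textbf{C1} holds, $A(F)\ge\varepsilon$ and
\[
n\ge C^d\varepsilon^{-d/2-C}/\beta+C\varepsilon^{-2}\log(1/\alpha),
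\]
then it rejects with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The next theorem shows that exponential growth in $d$ cannot be avoided.

\begin{theorem}\label{lower}
Let $d\ge4$, $\varepsilon\le c$ and $n\le(c/\varepsilon)^{(d-1)/4}$. For every test of (\ref{H0}) there are uniform distributions $F_0$ and $F_1$ on convex bodies, with $A(F_0)=0$ and $A(F_1)\ge\varepsilon$, such that the type I error at $F_0$ and the type II error at $F_1$ add up to at least $1/2$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Let $n^*(d,\varepsilon)$ be the least sample size at which a test of level $0.05$ has power $0.9$ against all log-concave $F$ with $A(F)\ge\varepsilon$. Theorems \ref{test} and \ref{lower} give
\[
c\,d\log(1/\varepsilon)\le\log n^*(d,\varepsilon)\le C\,d\log(1/\varepsilon),\qquad d\ge4,\ \varepsilon\le c .
\]

\begin{remark}
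The case of an unknown center was left open in \cite{SD}. Within the log-concave class, the upper bound extends to it. Put $A^*(f)=\inf_{m}\frac12\int|f(x)-f(2m-x)|\,dx$. Then $|A^*(\hat f)-A^*(f)|\le\|\hat f-f\|_1$. Take $\hat f$ from Theorem \ref{estimation} with accuracy $\varepsilon/4$, and reject when $A^*(\hat f)>\varepsilon/2$. Under \textbf{C1}, this rule separates $A^*(f)=0$ from $A^*(f)\ge\varepsilon$ with both errors at most $\beta$, using $C^d\varepsilon^{-d/2-C}/\beta$ observations. Here log-concavity is needed under the null hypothesis too.
\end{remark}

\section{Comparison with the Energy Statistic}

The test of \cite{SD} compares
\[
U_1=\binom{n_1}{2}^{-1}\sum_{i<j}\|X_i+X_j\|\qquad\text{with}\qquad U_2=\binom{n_2}{2}^{-1}\sum_{i<j}\|Y_i-Y_j\| ,
\]
whose difference has mean $\Delta(F)$. The sample sizes at issue are too large for simulation, so we make the comparison analytically.

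\begin{theorem}\label{energy}
For all sufficiently large $d$ there is a log-concave distribution $F$ on $\R^d$, with covariance eigenvalues in $[1/4,1/2]$, such that
\[
A(F)\ge c\qquad\text{and}\qquad \Delta(F)\le\Big(\frac{C\log^6d}{\sqrt d}\Big)^{d}.
\]
For these distributions, if $\kappa>0$ is fixed, $n_1,n_2\ge2$ and $n\le d^{(1/2-\kappa)d}$, then
\[
\frac{\E(U_1-U_2)}{\sqrt{\var(U_1-U_2)}}\to0\qquad\text{as }d\to\infty .
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

By Theorem \ref{test}, these alternatives can be detected with $C^d$ observations. At that sample size, the mean of the energy statistic is still a vanishing fraction of its standard deviation. The reason is that log-concavity allows a density to oscillate rapidly near a steep edge, and the energy distance gives very little weight to high frequencies.

\section{Conclusion}

We have bounded the metric entropy of nearly isotropic log-concave densities with absolute constants. For $d\ge4$, this determines the minimax rate of log-concave density estimation when $n\le e^{d^2}$. It also shows that $(1/\varepsilon)^{\Theta(d)}$ observations are necessary and sufficient for testing diagonal symmetry against log-concave alternatives when $\varepsilon$ is small. Two questions remain. Our bounds for testing have $d/4$ and $d/2$ as the leading terms of the exponent, and we have not determined the exact coefficient. Also, the estimator searches over a covering, and we make no claim that it can be computed efficiently.

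\section{Appendix}

Let $B$ be the Euclidean unit ball and $Q=[-1/2,1/2]^d\subset(\sqrt d/2)B$. Write $|K|$ for volume, $h_K(y)=\sup_{x\in K}x\cdot y$ for the support function, and $K^\circ=\{h_K\le1\}$ for the polar body. We use $|B|\le(C/\sqrt d)^d$ repeatedly. Let $Z$ be a standard normal vector, with density $\gamma$. Norms of matrices and tensors are Hilbert--Schmidt norms.

Lemmas \ref{caff}--\ref{bodies} prove the entropy bound for convex bodies. Lemma \ref{stable} shows that two bodies are close if suitable transport potentials agree to order $1/d$. Lemmas \ref{regular} and \ref{cover} show that this accuracy is affordable.

Let $P\subset Q$ be a convex body with $P=-P$. Define
\[
\psi_0(z)=\max_{x\in P}\big\{z\cdot x-\|x\|^2/2\big\},\qquad\psi(z)=\E\psi_0(z+Z),\qquad\rho=e^{-\psi}\Big/\!\int e^{-\psi}.
\]
The gradient of $\psi_0$ is the metric projection onto $P$. Hence $\psi$ is smooth and
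\begin{align}\label{psi}
\nabla\psi\in P,\qquad 0\preceq\nabla^2\psi\preceq I,\qquad h_P-d/8\le\psi\le h_P+d/2 .
\end{align}
We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. The use of a source whose potential has its gradient inside the body is suggested by the theory of moment measures (\cite{CK15}). For a convex body $K\subset Q$ and $\theta\in\R^d$, let $\mu_{K,\theta}$ be the $N(\theta,I)$ distribution conditioned on $K$.

\begin{lemma}[Brenier, 1991; Caffarelli, 2000]\label{caff}
There is a convex function $\Phi=\Phi_{K,\theta}$ with $\Phi(0)=0$ such that $\nabla\Phi$ is $1$-Lipschitz, takes its values in $K$, and maps $\rho$ to $\mu_{K,\theta}$.
\end{lemma}
\begin{proof}
Caffarelli's contraction theorem states that the optimal map (\cite{Brenier}) from $e^{-V}$ to $e^{-W}$ is $1$-Lipschitz if $V$ and $W$ are smooth and $\nabla^2V\preceq I\preceq\nabla^2W$; see \cite{Caffarelli}, and \cite{CP23} for this form. Approximate $\mu_{K,\theta}$ in total variation by such densities $e^{-W}$. The maps are bounded at the origin by tightness, so a subsequence converges locally uniformly to a map with the stated properties.
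\end{proof}

The first estimate in the next lemma is a version of Kolesnikov's Sobolev estimates for optimal maps (\cite{Kolesnikov}). We include a proof for our setting.

\begin{lemma}\label{regular}
Each $\Phi=\Phi_{K,\theta}$ satisfies $\|\nabla^3\Phi\|_\rho^2\le2d$. If $g$ is the difference of two such potentials, then
\begin{align}\label{interp}
\|\nabla g\|_\rho^3\le4\sqrt d\,\|g\|_\rho^2 .
\end{align}
\end{lemma}
\begin{proof}
Put $T=\nabla\Phi$ and $H=\nabla^2\Phi$, and write the density of $\mu_{K,\theta}$ on $K$ as $e^{-W}$. The change of variables formula (\cite{McCann}) gives $e^{-W(T)}\det H=\rho$ almost everywhere, so $0\prec H\preceq I$ almost everywhere.

Fix $y$ and let $S(z)=\{T(z)+T(z+y)\}/2$. This is a Lipschitz gradient of a convex function, with values in $K$. It is injective on the set where its derivative exists and is positive definite. The area formula therefore gives $\int e^{-W(S)}\det DS\le1$. The function $W$ is convex, and $-\log\det$ is $1$-strongly convex on $\{0\prec H\preceq I\}$. Thus, almost everywhere,
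\[
e^{-W(S(z))}\det DS(z)\ge\rho(z)\exp\Big\{-\frac{\psi(z+y)-\psi(z)}2+\frac{\|H(z+y)-H(z)\|^2}8\Big\}.
\]
Integrating and applying Jensen's inequality, we get
\[
\int\|H(z+y)-H(z)\|^2\,d\rho\le4\int\{\psi(z+y)-\psi(z)\}\,d\rho\le2\|y\|^2 ,
\]
where the last step uses $\int\nabla\psi\,d\rho=0$ and (\ref{psi}). Hence each weak derivative $\partial_kH$ exists and $\|\partial_kH\|_\rho^2\le2$. This proves the first claim.

Let $\mathcal L=\operatorname{tr}\nabla^2-\nabla\psi\cdot\nabla$. For smooth $\phi$ of compact support, integration by parts gives $\|\nabla\phi\|_\rho^2=-\int\phi\,\mathcal L\phi\,d\rho$ and
\[
\|\mathcal L\phi\|_\rho^2=\|\nabla^2\phi\|_\rho^2+\int\nabla\phi^T\nabla^2\psi\,\nabla\phi\,d\rho .
\]
Consequently
\begin{align}\label{bochner}
\|\nabla\phi\|_\rho^2\le\|\phi\|_\rho\big(\|\nabla^2\phi\|_\rho^2+\|\nabla\phi\|_\rho^2\big)^{1/2}.
\end{align}
By truncation and mollification, this holds whenever $\phi$ and its first two weak derivatives are in $L^2(\rho)$.

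Put $a_j=\|\nabla^jg\|_\rho$. We have $a_1\le\sqrt d$, $a_2\le\sqrt d$ and $a_3^2\le8d$. Apply (\ref{bochner}) to each $\partial_kg$, sum over $k$, and use the Cauchy--Schwarz inequality. This gives $a_2^2\le a_1(a_3^2+a_2^2)^{1/2}\le3\sqrt d\,a_1$. Applied to $g$ itself, (\ref{bochner}) gives $a_1^4\le a_0^2(a_2^2+a_1^2)\le4\sqrt d\,a_0^2a_1$.
\end{proof}

\begin{lemma}\label{stable}
Let $K,K'\subset Q$ be convex bodies and suppose that $x_0+P\subset K$. Then, for every $t>0$ and every $\theta$,
\[
\mu_{K',\theta}\big\{x: x-x_0\notin(1+t)(K-x_0)\big\}\le9\,t^{-2}\,\|\Phi_{K',\theta}-\Phi_{K,\theta}\|_\rho^2 .
\]
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_{K,\theta}$, $\Phi'=\Phi_{K',\theta}$, $T'=\nabla\Phi'$ and $g=\Phi'-\Phi$. Let
\[
G(x)=\inf\{s>0:x-x_0\in s(K-x_0)\},\qquad G_s(x)=\E G(x+sZ).
\]
The function $G_s$ is smooth and convex, its Hessian is bounded, and its gradient lies in $(K-x_0)^\circ$. It converges to $G$ uniformly as $s\to0$. Define
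\[
y(z)=\nabla G_s(T'(z)),\qquad S(z)=z+y(z).
\]

We claim that the image of $\rho$ under $S$ is at most $e\rho$. First, $S$ is injective. Indeed, if $S(z_1)=S(z_2)$, then
\begin{align*}
0&=(z_1-z_2)\cdot\{T'(z_1)-T'(z_2)\}+\{y(z_1)-y(z_2)\}\cdot\{T'(z_1)-T'(z_2)\}\\
&\ge\|T'(z_1)-T'(z_2)\|^2 ,
\end{align*}
because $T'$ is a $1$-Lipschitz gradient of a convex function and $\nabla G_s$ is monotone. So $y(z_1)=y(z_2)$, and hence $z_1=z_2$. Second, $S$ is Lipschitz, and
\[
\det DS=\det\{I+\nabla^2G_s(T')\nabla^2\Phi'\}\ge1
\]
almost everywhere, since both Hessians are positive semidefinite. Third, by (\ref{psi}),
\[
\psi(S(z))-\psi(z)\le h_P(y(z))\le h_{K-x_0}(y(z))\le1 .
\]
For $\phi\ge0$, the area formula now gives
\[
\int\phi(S)\,\rho\le e\int\phi(S)\,\rho(S)\det DS\le e\int\phi\,\rho ,
\]
which is the claim.

By the convexity of $G_s$ and of $\Phi'$,
\begin{align*}
G_s(T'(z))-G_s(x_0)&\le y(z)\cdot\{T'(z)-x_0\}\le\Phi'(S(z))-\Phi'(z)-y(z)\cdot x_0\\
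&=\big\{\Phi(S(z))-\Phi(z)-y(z)\cdot x_0\big\}+g(S(z))-g(z).
\end{align*}
Since $\nabla\Phi\in K$, the term in braces is at most $h_{K-x_0}(y(z))\le1$. By the claim, $\|g\circ S\|_\rho\le\sqrt e\,\|g\|_\rho$. Letting $s\to0$, we obtain $\|(G\circ T'-1)_+\|_\rho\le3\|g\|_\rho$. Markov's inequality finishes the proof.
\end{proof}

In the next three lemmas, $\delta,v\in(0,1/2]$ are fixed and $\mathcal K$ is the class of convex bodies $K\subset Q$ with $|K|\ge v$. We call a positive quantity \emph{moderate} if it is at most $C^d(\delta v)^{-C}$. A product of a bounded number of moderate quantities is moderate.

\begin{lemma}\label{core}
There is a finite family of pairs $(x_0,P)$, called cores, with the following properties. The logarithm of its cardinality is moderate. Each $P$ is a convex body with $P=-P\subset Q$, $|P|\ge16^{-d}v$ and $P\supset vC^{-d}B$. Every $K\in\mathcal K$ contains $x_0+P$ for some core.
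\end{lemma}
\begin{proof}
Since $\int_K|K\cap(2x-K)|\,dx=2^{-d}|K|^2$, there is $x_1\in K$ such that
\[
M=(K-x_1)\cap(x_1-K)
\]
has volume at least $2^{-d}v$. The body $M$ is symmetric and is contained in $Q$. If its inradius is $r$, it lies in a slab of width $2r$, so $|M|\le C^dr$. Thus $M\supset r_0B$ with $r_0=vC^{-d}$.

Choose $y_1,\dots,y_m\in M$, with $m\le5^d$, forming a $1/2$-net of $M$ in the norm whose unit ball is $M$. Then $\max_i|y_i\cdot u|\ge h_M(u)/2$ for every $u$. Round $x_1$ and the points $y_i/2$ to points $x_0$ and $p_i$ of the grid $Q\cap\{r_0/(8\sqrt d)\}\mathbb Z^d$, with errors at most $r_0/8$. The convex hull $P$ of the points $\pm p_i$ satisfies $M/8\subset P\subset5M/8$. Also $x_0+P\subset x_1+3M/4\subset K$. The pair is determined by at most $5^d+1$ grid points, which gives the bound on the cardinality.
\end{proof}

\begin{lemma}\label{cover}
Fix a core and a point $\theta$, and put $\eta=\delta^{3/2}/d$. Then $\mathcal K$ can be partitioned into at most $\exp\{M\delta^{-d/2}\}$ classes, with $M$ moderate, so that $\|\Phi_{K,\theta}-\Phi_{K',\theta}\|_\rho<\eta$ whenever $K$ and $K'$ are in the same class.
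\end{lemma}
\begin{proof}
We first confine the potentials to a set of moderate volume. The integral $\int e^{-sh_P}$ is proportional to $s^{-d}$, so (\ref{psi}) gives $\int e^{h_P/2}\,d\rho\le(2e)^d$. Each potential satisfies
\[
|\Phi(z)|\le\sqrt d\,\|z\|/2\le C^dv^{-1}h_P(z).
\]
Hence $\|\Phi\, e^{h_P/8}\|_\rho\le M_1$ for a moderate $M_1\ge1$. Put $t=8\log(8M_1/\eta)$ and $\Omega=\{h_P\le t\}$. Then
\begin{align}\label{tail}
\|\Phi\|_\rho\le M_1,\qquad\|\Phi\one_{\Omega^c}\|_\rho\le\eta/8 .
\end{align}
The Blaschke--Santal\'o inequality states that $|P||P^\circ|\le|B|^2$. Since $t\le C\{d+\log(1/\delta v)\}$, it gives
\[
|\Omega|=t^d|P^\circ|\le\frac{C^d}{v}\Big(1+\frac{\log(1/\delta v)}d\Big)^d\le\frac{C^d}{\delta v^2}.
\]

Let $\Pi$ be the orthogonal projection in $L^2(\R^d)$ onto the functions whose Fourier transform vanishes outside the ball of radius $R=6\sqrt{d/\delta}$. Define $\mathcal Au=\Pi(\one_\Omega u)$. By Plancherel's theorem, its Hilbert--Schmidt norm satisfies
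\begin{align}\label{HS}
\|\mathcal A\|_{\rm HS}^2=(2\pi)^{-d}|\Omega|R^d|B|\le C^d|\Omega|\,\delta^{-d/2}.
\end{align}

We show that $\mathcal A$ separates the potentials. Let $g$ be a difference of two of them, and suppose that $a=\|g\|_\rho\ge\eta$. By (\ref{interp}),
\[
\|\nabla g\|_\rho\le(4\sqrt d/\eta)^{1/3}a\le2\sqrt{d/\delta}\;a .
\]
The function $u=g\sqrt\rho$ has $\|u\|_2=a$. Since $\|\nabla\psi\|\le\sqrt d/2$, it also has $\|\nabla u\|_2\le3\sqrt{d/\delta}\,a=Ra/2$. Therefore $\|u-\Pi u\|_2\le a/2$ and $\|\Pi u\|_2\ge\sqrt3\,a/2$. By (\ref{tail}), $\|u\one_{\Omega^c}\|_2\le a/4$. It follows that
\begin{align}\label{separate}
\|\mathcal A(g\sqrt\rho)\|_2>\eta/2 .
\end{align}

Finally, let $k$ be the number of singular values of $\mathcal A$ that exceed $\eta/(8M_1)$. Then $k\le64M_1^2\|\mathcal A\|_{\rm HS}^2/\eta^2$. The image under $\mathcal A$ of the ball of radius $M_1$ lies within $\eta/8$ of a $k$-dimensional ball of radius $M_1$. It can thus be covered by $(1+16M_1/\eta)^k$ balls of radius $\eta/4$. Assign each $K$ to one such ball containing $\mathcal A(\Phi_{K,\theta}\sqrt\rho)$. The classes have the required property by (\ref{separate}), and their number is bounded as stated by (\ref{HS}).
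\end{proof}

\begin{lemma}\label{bodies}
The class $\mathcal K$ can be partitioned into at most $\exp\{C^d(\delta v)^{-C}\delta^{-d/2}\}$ classes so that, within each class,
\[
|K\,\triangle\,K'|\le C\delta\,(|K|+|K'|).
\]
\end{lemma}
\begin{proof}
We approximate Lebesgue measure on $Q$ by a mixture of normal densities. Let $D=3\sqrt d\,B$ and $J=\lceil|D|/(\delta v)^2\rceil$, which is moderate. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $D$, and put
\[
w(x)=\frac{|D|}{J}\sum_{j=1}^J\gamma(x-\theta_j).
\]
For $x\in Q$, the mean $\bar w(x)=\P(x+Z\in D)$ lies in $[3/4,1]$, and $\var w(x)\le|D|/J$. So we can fix the $\theta_j$ in such a way that $\int_Q|w-\bar w|\le\delta v$.

Assign to each $K\in\mathcal K$ a core with $x_0+P\subset K$. Put two bodies in the same class if they have the same core and are in the same class of Lemma \ref{cover} for each of $\theta_1,\dots,\theta_J$. The number of classes is bounded as stated.

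Let $K$ and $K'$ be in the same class. Put $K^+=x_0+(1+\delta/d)(K-x_0)$ and $E=K'\setminus K^+$. Lemma \ref{stable} gives
\[
\mu_{K',\theta_j}(E)\le9(d/\delta)^2\eta^2=9\delta\qquad\text{for every }j .
\]
Multiply by $\int_{K'}\gamma(x-\theta_j)\,dx$ and sum over $j$. This yields $\int_Ew\le9\delta\int_{K'}w$, and so
\[
\tfrac34|E|-\delta v\le9\delta(|K'|+\delta v).
\]
Thus $|E|\le C\delta|K'|$. Since $|K^+\setminus K|\le(e^\delta-1)|K|$, we get $|K'\setminus K|\le C\delta(|K|+|K'|)$. The same bound holds with $K$ and $K'$ exchanged.
\end{proof}

The last lemma provides the random convex bodies used in both lower bounds. Call $x,y\in B$ \emph{close} if the lines they span make an angle of at most $2\omega$.

\begin{lemma}\label{caps}
Let $d\ge4$ and $0<\omega\le1/4$. There are two laws $\pi_0$ and $\pi_1$ for a random convex body $K\subset B$, and a function $q:B\to[1/e,1]$, with the following properties.
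\begin{itemize}
\item[(i)] Under $\pi_0$, $K=-K$. Under both laws, $\P(x\in K)=q(x)$. If no point of a finite set $S_1$ is close to a point of a finite set $S_2$, the indicators $\one_K$ on $S_1$ are independent of those on $S_2$.
\item[(ii)] A uniform point of $B$ is close to a given nonzero point with probability at most $\zeta=(2\omega)^{d-1}$.
\item[(iii)] We have $q\le e^{-1/2}$ on a shell $\Sigma$ with $|\Sigma|\ge\omega^2|B|/10$.
\item[(iv)] With probability at least $1-C\omega$, we have $|K|\ge|B|/4$ under both laws, and $|K\setminus(-K)|\ge c\,\omega^2|B|$ under $\pi_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\sigma(\|x\|)$ be the normalized measure of $\{u\in S^{d-1}:x\cdot u>\cos\omega\}$. Under $\pi_1$, take a Poisson process on the sphere with uniform intensity and total mass $1/\sigma(1)$. Under $\pi_0$, take one with half this intensity and add the antipodal points. Let $K$ be the set of $x\in B$ with $x\cdot u\le\cos\omega$ for all chosen $u$. Then $q(x)=\exp\{-\sigma(\|x\|)/\sigma(1)\}$ under both laws. The event $x\in K$ depends only on the points within angle $\omega$ of the line through $x$, which proves (i).

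For $u$ uniform on the sphere, $1-u_1^2$ has the ${\rm Beta}((d-1)/2,1/2)$ distribution. Its distribution function at $s$ is at most $s^{(d-1)/2}$, which proves (ii). The form of its density also gives, for $\cos\omega<r\le1$,
\[
\frac{\sigma(r)}{\sigma(1)}\ge\Big(\frac{1-r^{-2}\cos^2\omega}{\sin^2\omega}\Big)^{(d-1)/2}\cos\omega .
\]
For $r\ge1-\omega^2/(8d)$, the ratio in parentheses is at least $1-1/(2d)$, so $\sigma(r)/\sigma(1)\ge1/2$. This proves (iii).

By (i) and (ii), $|K|/|B|$ has mean at least $1/e$ and variance at most $\zeta$. Under $\pi_1$, the events $x\in K$ and $-x\in K$ are independent. Hence $V=|K\setminus(-K)|/|B|$ has mean $|B|^{-1}\int q(1-q)\ge c\,\omega^2$, and $\var V\le\zeta\,\E V$. Since $\zeta\le8\omega^3$, Chebyshev's inequality gives (iv).
\end{proof}

\medskip
\textbf{Proof of Theorem \ref{entropy}}

Take $f\in\mathcal F_d$, in its upper semicontinuous version. The solution of the slicing problem by Klartag and Lehec (\cite{KL25}), in its equivalent form for log-concave densities, states that $\|f\|_\infty(\det\operatorname{Cov}X)^{1/2}\le C^d$. Thus $f\le\Lambda$, where $\Lambda=C^d\ge1$.

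We first show that few of the cubes $Q_k=k+Q$, $k\in\mathbb Z^d$, are needed. Let $p$ be the density of $X+U$, where $U$ is independent of $X$ and uniform on $[-1,1]^d$. Then $p\ge2^{-d}F(Q_k)$ on $Q_k$. The density $p$ is continuous and log-concave. Let $m$ be a mode. Chebyshev's inequality gives $p(m)\ge C^{-d}$, and log-concavity gives $p(x)p(m)\le p((x+m)/2)^2$. Therefore
\[
\sum_k\sqrt{F(Q_k)}\le2^{d/2}\int\sqrt p\le\frac{2^{3d/2}}{\sqrt{p(m)}}\le C_0^d
\]
for an absolute constant $C_0\ge1$. Put $t=\varepsilon^2C_0^{-2d}$, and call $Q_k$ heavy if $F(Q_k)\ge t$. There are at most $1/t$ heavy cubes, and the other cubes have total probability at most $\sqrt t\,C_0^d=\varepsilon$. Since $\E\|X\|^2\le5d$, each heavy cube meets the ball of radius $\sqrt{5d/t}$. The logarithm of the number of possible lists of heavy cubes is thus at most $C^d\varepsilon^{-C}$.

Put $\tau=\varepsilon t$. For a heavy cube $Q_k$ and an integer $1\le j\le\Lambda/\tau$, the set $K_{kj}=Q_k\cap\{f\ge j\tau\}$ is compact and convex. The function $\tilde f=\tau\sum_{k,j}\one_{K_{kj}}$ satisfies $\tilde f\le f$ almost everywhere, and
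\[
\|f-\tilde f\|_1\le\varepsilon+\tau/t=2\varepsilon .
\]
Apply Lemma \ref{bodies} with $\delta=\varepsilon$ and $v=\varepsilon t/\Lambda$, and add one class for the sets of volume less than $v$. Describe $f$ by its list of heavy cubes and by the classes of the sets $K_{kj}-k$. There are at most $\Lambda/(\tau t)\le C^d\varepsilon^{-C}$ such sets, so the number of descriptions is at most $\exp\{C^d\varepsilon^{-d/2-C}\}$. If $f$ and $f'$ have the same description, then
\[
\|\tilde f-\tilde f'\|_1\le\tau\sum_{k,j}\big\{C\varepsilon(|K_{kj}|+|K'_{kj}|)+2v\big\}\le2C\varepsilon+2v\Lambda/t\le C\varepsilon .
\]
Hence $\|f-f'\|_1\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. $\hfill\Box$

\medskip
\textbf{Proof of Theorem \ref{estimation}}

Let $m=\lfloor n/2\rfloor$. A log-concave vector with mean zero and identity covariance has $\E\|X\|^4\le Cd^2$. In coordinates in which $F$ is standardized, Chebyshev's inequality shows that the mean and covariance of the first $m$ observations are within $1/2$ of $0$ and $I$, except with probability $Cd^2/m$. On this event, standardizing by these estimates turns $f$ into an element of $\mathcal F_d$. The $L^1$ distance is unchanged by the transformation.

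By Theorem \ref{entropy}, there are densities $f_1,\dots,f_J$ forming an $\varepsilon/7$-net of $\mathcal F_d$, with $\log J\le C^d\varepsilon^{-d/2-C}$. The minimum distance estimate based on $m$ further observations satisfies (\cite{DL}, Theorem 6.3)
\[
\|\hat f-f\|_1\le3\min_j\|f_j-f\|_1+4\max_{i,j}\big|(F_m-F)\{f_i>f_j\}\big| ,
\]
where $F_m$ is their empirical distribution. By Hoeffding's inequality, the maximum exceeds $\varepsilon/7$ with probability at most $2J^2e^{-2m\varepsilon^2/49}$. This proves the first assertion. Taking $\beta=\varepsilon$ and solving for $\varepsilon$ gives the upper bound on $R_{n,d}$.

For the lower bound, draw $K$ from $\pi_1$ in Lemma \ref{caps}. Draw $400n$ independent uniform points of $B$, and label each by $\one_K$. Call the experiment successful if $|K|\ge|B|/4$ and at least $n$ of the points are in $K$. By Chebyshev's inequality,
\begin{align}\label{success}
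\P(\text{failure})\le C\omega+0.02 .
\end{align}
Given $K$ and success, the first $n$ points in $K$ are a random sample from $f=\one_K/|K|$. Apply an arbitrary estimator $\hat f$ to them, using a fixed density if there are fewer than $n$. Put $\hat K=\{x\in B:\hat f(x)>1/(2|B|)\}$, so that $\|\hat f-f\|_1\ge|\hat K\triangle K|/(2|B|)$.

Take $\omega=c\,n^{-1/(d-1)}$, with $c$ so small that $400n\zeta\le1/2$ and the bound in (\ref{success}) is at most $1/12$. With probability at least $1/2$, a given $x\in\Sigma$ is close to none of the points. Given such a configuration of points, $\one_K(x)$ is independent of their labels, and takes each value with probability at least $1/e$. So $|(\hat K\triangle K)\cap\Sigma|/|\Sigma|$ has mean at least $1/6$, and its mean restricted to success is at least $1/12$. Hence $R_{n,d}\ge\omega^2/240$.

The last assertion holds because, for $n\le e^{d^2}$, both bounds are within absolute constant factors of $n^{-2/d}$. $\hfill\Box$

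\medskip
\textbf{Proof of Theorem \ref{test}}

Under $H_0$, given $\mathcal X$ and $N$, the count $N_+$ is binomial with parameters $N$ and $1/2$. For $k>N/2$, Chernoff's bound gives $\P(N_+\ge k\mid\mathcal X,N)\le e^{-l(k)/2}$, where $l(k)$ is the value of $l$ at $N_+=k$. Applying this to the least rejected $k$ shows that the level is at most $\alpha$.

Under the alternative, Theorem \ref{estimation} gives $\|\hat f-f\|_1\le\varepsilon/4$ with probability at least $1-\beta/2$. On this event,
\[
\int\hat hf\ge\int\hat h\hat f-\varepsilon/4=A(\hat f)-\varepsilon/4\ge A(f)-\varepsilon/2\ge\varepsilon/2 .
\]
By Hoeffding's inequality, $N_+-N_-\ge n_2\varepsilon/4$ except with conditional probability $e^{-n_2\varepsilon^2/32}\le\beta/2$. Pinsker's inequality then gives
\[
l\ge(N_+-N_-)^2/N\ge n_2\varepsilon^2/16\ge2\log(1/\alpha).
\]
$\hfill\Box$

\medskip
\textbf{Proof of Theorem \ref{lower}}

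Take $\omega=C\sqrt\varepsilon$ in Lemma \ref{caps}. The uniform distribution on $K$ has asymmetry $|K\setminus(-K)|/|K|$. It is zero under $\pi_0$, and it is at least $\varepsilon$ with probability $1-C\omega$ under $\pi_1$.

Under either law, generate $400n$ labeled points as in the preceding lower bound, and apply the test to the first $n$ points in $K$. Use a fixed decision if there are fewer than $n$. If no two of the points are close, their labels have the same joint distribution under $\pi_0$ and $\pi_1$. The two laws of the labeled sample are therefore at total variation distance at most $(400n)^2\zeta$. The bound (\ref{success}) holds under both laws. It follows that the largest type I error and the largest type II error add up to at least
\[
1-(400n)^2(2\omega)^{d-1}-C\omega-0.04 .
\]
This exceeds $1/2$ under the assumptions of the theorem, if $c$ is small enough. $\hfill\Box$

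\medskip
\textbf{Proof of Theorem \ref{energy}}

Let $d$ be large, and put
\[
L=\log d,\qquad s=d/L^6,\qquad a=L^{-3},\qquad r=L^8,\qquad J=d^2,\qquad H=\sum_{j=1}^J1/j .
\]
With $\sinc u=\sin u/u$, we use a product of the type introduced by Ingham (\cite{Ingham}),
\[
k(y)=\cos(12Hy)\prod_{j=1}^J\sinc(6y/j).
\]
The Fourier transform of $k$ vanishes on $(-6H,6H)$. The product of the $\sinc$ factors is at least $0.9$ for $|y|\le0.1$, so $\int k^2\ge c$. For $|y|\le J/2$, each factor with $j\le2|y|$ is at most $1/3$ in absolute value. The first two derivatives of $\sinc$ are bounded by $C\min(1,1/|u|)$. Hence
\begin{align}\label{kbound}
|k^{(i)}(y)|\le CL^ie^{-2|y|}\quad(|y|\le J/2,\ i=0,1,2),\qquad|k(y)|\le\Big(\frac J{6|y|}\Big)^J\quad(|y|>J/2).
\end{align}

Define
\begin{align*}
&V(x)=\log(1+e^{s(x-1)})+\log(1+e^{-s(x+1)}),\\
&w(x)=a\big\{k(s(x-1))-k(s(x+1))\big\},\\
&p(x)=c_0\big\{e^{-V(x)}+w(x)\big\}\one\{|x|\le r\},
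\end{align*}
where $1/c_0=\int_{-r}^re^{-V}$. Here $V$ is even and $w$ is odd. Put $b=we^V$ and $m(x)=e^{-s|x-1|}+e^{-s|x+1|}$. We have
\[
|V'|\le s,\qquad s^2m/4\le V''\le s^2,\qquad e^{V(x)}\le4e^{s|x\pm1|}.
\]
Since $s(r+1)\le J/2$, (\ref{kbound}) gives $|b|\le Ca$ and $|b''|\le CaL^2s^2m$ on $[-r,r]$. As $aL^2\to0$, it follows that $p$ is a probability density and that
\[
\{\log(1+b)\}''\le b''/(1+b)\le V''.
\]
So $p$ is log-concave. As $d\to\infty$, it converges to the uniform density on $[-1,1]$ in $L^1$, and its variance tends to $1/3$. Let $F$ have density $f(x)=\prod_ip(x_i)$.

Since $\int_{-r}^rw^2\ge ca^2/s=c/d$ and $V\ge0$,
\[
\int\sqrt{p(x)p(-x)}\,dx=c_0\int_{-r}^re^{-V}\sqrt{1-b^2}\le1-c/d .
\]
The Hellinger affinity of $f$ and its reflection is therefore at most $e^{-c}$, and $A(F)\ge1-e^{-c}$.

Let $\varphi_1$ and $\varphi$ be the characteristic functions of $p$ and $f$. For $|t|\le s$ we have $\int_\R w(x)\sin(tx)\,dx=0$. By (\ref{kbound}),
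\[
|\operatorname{Im}\varphi_1(t)|\le c_0|t|\int_{|x|>r}|x|\,|w(x)|\,dx\le|t|\,e^{-dL^2}.
\]
Thus $|\operatorname{Im}\varphi(\xi)|\le\sqrt d\,\|\xi\|e^{-dL^2}$ for $\|\xi\|\le s$. The standard representation of the energy distance (\cite{Szekely13}) reads
\[
\Delta(F)=\frac{2\,\Gamma((d+1)/2)}{\pi^{(d+1)/2}}\int\frac{\{\operatorname{Im}\varphi(\xi)\}^2}{\|\xi\|^{d+1}}\,d\xi .
\]
Split the integral at $\|\xi\|=s$, and use $\int|\varphi|^2=(2\pi)^d\int f^2\le C^d$. We obtain
\[
\Delta(F)\le2d^{d/2}\big\{Cds\,e^{-2dL^2}+C^ds^{-d-1}\big\}\le(CL^6/\sqrt d)^d .
\]

Finally, let $\xi_1$ be the first coordinate of $X-X'$, and write $\|X-X'\|^2=\xi_1^2+S$. Then $S$ is independent of $\xi_1$, and $\P(S\le2d)\ge1/2$. The events $|\xi_1|\le1/2$ and $1\le|\xi_1|\le2$ each have probability at least $c$. Conditioning on $S$ gives $\var\|X-X'\|\ge c/d$. By independence of $U_1$ and $U_2$ and the variance formula for $U$-statistics,
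\[
\var(U_1-U_2)\ge\binom{n_2}2^{-1}\var\|X-X'\|\ge\frac{c}{dn^2}.
\]
The ratio in the theorem is thus at most $Cn\sqrt d\,(CL^6/\sqrt d)^d$, which tends to zero. $\hfill\Box$

\end{document}
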